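# Tractability of Type-Consistent Arithmetic in Warded Datalog±: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Berent, Nissl and Sallinger introduced Warded Bound Datalog$_\mathbb{Z}$, which combines existential rules with integer arithmetic under min and max operators. Their main theorem says that fact entailment is P-complete in data complexity for warded, type-consistent rules with one head atom. We give a short, self-contained proof. We name a bounded number of nulls and leave the others anonymous, which turns the program into polynomially many monotone inequalities. A Bellman–Ford iteration solves these. The proof needs no chase termination strategy, no elimination of harmful joins and no value propagation graph.

## 1 Introduction

Reasoning over Knowledge Graphs calls for rules that invent objects and for rules that compute with numbers. Each feature has a tractable form. Wardedness controls invented objects, called nulls [Arenas et al., 2014; Gottlob and Pieris, 2015]. Type-consistency controls arithmetic in limit Datalog$_\mathbb{Z}$ [Kaminski et al., 2017]. The main theorem of Berent et al. [2022, Theorem 3] is that the two restrictions together still give P-complete data complexity.

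Their argument interleaves the algorithms of the two languages and inherits the machinery of both. The features also interact: the chase may create infinitely many nulls with ever larger values, and a rule may join several atoms on one null and compare their values.

We treat the features one after the other. A rule body mentions only boundedly many nulls, so only that many need names while the body is being derived. A finite derivation mentions only finitely many integers, so each name can denote a witness that is best within that range. These two observations remove the existential quantifiers without examining the arithmetic.

**Main Contributions.** For warded, type-consistent rules with one head atom, we give the following.

- A *direct reduction* to a program with unary predicates and no existential quantifiers, polynomial for each fixed rule set. Each direction of its correctness is one induction.
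- A *self-contained proof* of P-completeness in data complexity. The upper bound uses no tractability result for either parent language.

We also show that the single head atom matters: two bound atoms in a head make the problem NP-hard.

**Organization.** Section 2 fixes the language and Section 3 discusses earlier work. Section 4 gives the reduction. Section 5 gives the algorithm and the theorem, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

**Bound Datalog$_\mathbb{Z}$.** Terms have object sort or numeric sort, and all substitutions respect sorts. A *standard atom* is an object atom $A(\mathbf t)$, an exact atom $A(\mathbf t,s)$, or a bound atom $A(\mathbf t,\max(s))$ or $A(\mathbf t,\min(s))$. Here $\mathbf t$ is a tuple of object terms and $s$ is a numeric term. Different forms of $A$ count as different predicates.

A *rule* has the form $\varphi\to\exists\mathbf z\,\psi$. The body $\varphi$ is a conjunction of standard atoms and comparisons $s_1\le s_2$ or $s_1<s_2$. The head $\psi$ is one standard atom, and $\mathbf z$ consists of object variables. As in [Kaminski et al., 2017], every other variable occurs in a standard body atom, and the numeric arguments of standard body atoms are variables or integers. Facts are ground rules with empty bodies.

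A numeric variable is *exact* if it occurs in an exact body atom. Berent et al. take exact predicates to be extensional. To cover their examples, we also allow an exact head whose numeric argument is an integer or an exact variable.

**Type-Consistency.** A *max variable* occurs in exactly one standard body atom, and that atom is a max atom. *Min variables* are defined likewise. Consider a term $k_0+\sum_i k_im_i$, where the $k_i$ with $i\geq1$ are non-zero integers and $k_0$ is built from integers and exact variables. It is *increasing* if $m_i$ is a max variable whenever $k_i>0$ and a min variable whenever $k_i<0$. It is *decreasing* if this holds with max and min exchanged.

**Definition 1.** A rule is *type-consistent* if

1. a head term under max is increasing, and a head term under min is decreasing;
2. in each comparison, $s_1$ is decreasing and $s_2$ is increasing.

This restates Definition 4 of Berent et al., with exact variables additionally allowed in $k_0$. Appendix C discusses the conventions.

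**Warded Datalog±.** Let $\Sigma$ be a finite set of rules. A body variable is *harmful* if all its occurrences in standard body atoms are at affected positions, and *harmless* otherwise. The *affected* positions form the least set that contains every head position holding an existential or harmful variable. In particular, numeric variables are harmless. A harmful variable that occurs in the head is *dangerous*.

**Definition 2.** $\Sigma$ is *warded* if each rule with dangerous variables has a body atom, its *ward*, that contains all of them and shares only harmless variables with the rest of the body.

**Fact Entailment.** A *Warded Bound Datalog$_\mathbb{Z}$ program* is $\mathcal P=D\cup\Sigma$, where $D$ is a finite set of facts and $\Sigma$ is warded and type-consistent. An interpretation is a set of variable-free atoms, possibly with nulls, in which max values are closed downwards and min values are closed upwards. We write $\mathcal P\models\alpha$ if the fact $\alpha$ belongs to every interpretation that satisfies $\mathcal P$. In data complexity, $\Sigma$ and the schema are fixed. The input consists of $D$ and $\alpha$, with integers in binary.

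## 3 Related Work

The algorithm of Berent et al. [2022] has three components. It detects divergence in a value propagation graph and applies rules by solving integer programs, both following Kaminski et al. [2017]. It cuts off the chase with the isomorphism check of the Vadalog system [Bellomarini et al., 2018], which uses auxiliary forests and presupposes that joins on harmful variables have been eliminated. The proof of Berent et al. bounds the cost of these three operations. It gives no separate argument for the correctness of their combination or for the number of iterations. We use none of the three components, and we prove both correctness and running time.

For warded rules without arithmetic, Berger et al. [2019] simplified the original tractability proof and obtained a translation into Datalog. They use proof trees with queries of bounded size, built by resolution, decomposition and specialization. Our bound on the number of named nulls plays the role of their bound on query size. Their result does not by itself cover arithmetic, since a program can derive infinitely many integers.

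Our reduction has several familiar ingredients. Atoms are taken up to renaming of nulls, as in [Bellomarini et al., 2018]. Our names are witness constants in the sense of Henkin [1949]. Identifying the nulls of a query match by the atoms that created them appears in work on linear rules [Gottlob et al., 2015]. Calì and Martinenghi [2010] use Skolem terms of bounded depth to simulate the first levels of a chase. Our depth bound counts only named nulls, so the chase is never truncated. What we add is this combination of named and anonymous nulls, with the choice of witnesses that makes it sound for arithmetic.

The numeric step, Lemma 3, is not new as a result. It is essentially the tractability of type-consistent limit programs [Kaminski et al., 2017; 2022]. Bellman–Ford iteration with jumps to infinity, and the successive activation of tests, come from interval analysis [Gawlitza and Seidl, 2007; Leroux and Sutre, 2007; Gawlitza et al., 2009]. We include a full proof.

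## 4 Eliminating Existential Quantifiers

### 4.1 A Normal Form

We first make all atoms behave like max atoms. The *stem* of an atom is what remains after deleting its bound argument, if it has one. An exact argument stays in the stem. We write $B\langle n\rangle$ for "the stem $B$ has value at least $n$", so interpretations are closed downwards in $n$. A *normal rule* is

$$B_1\langle m_1\rangle,\dots,B_k\langle m_k\rangle,\ G\ \to\ \exists\mathbf z\ H\langle f\rangle. \tag{1}$$

The $m_i$ are distinct variables that occur in no stem. The term $f$ is $c_0+\sum_i c_im_i$, where $c_1,\dots,c_k$ are non-negative integers and $c_0$ is built from integers and exact variables. The *guard* $G$ is a conjunction of inequalities $f'\ge0$, with each $f'$ of the same form as $f$. Raising the $m_i$ therefore preserves $G$ and does not lower $f$.

**Lemma 1.** *For Warded Bound Datalog$_\mathbb{Z}$ programs, we may assume that all rules are normal and that $\alpha$ has the form $B\langle n\rangle$. The translation preserves wardedness and entailment, treats $\Sigma$ independently of the input, and takes linear time on $D$ and $\alpha$.*

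In each rule with dangerous variables, fix a ward. All body stems other than the ward are *side stems*. If there is no dangerous variable, every body stem is a side stem. Wardedness gives:

> **(W)** A variable of a side stem that also occurs in the ward or in the head is harmless.

Indeed, a harmful head variable lies in the ward, and the ward shares only harmless variables.

### 4.2 Patterns and Names

A *pattern over* a set $T$ of constants is a stem whose arguments are nulls or elements of $T$, taken up to bijective renaming of nulls. We write $[B]$ for the pattern of $B$. Its nulls are read existentially. For instance, $[R(a,\nu,\nu)]\langle5\rangle$ stands for $\exists y\,R(a,y,y)\langle5\rangle$.

For a pattern $p$ with a null at position $i$, introduce a new object constant $c_{p,i}$, called a *name*. Let $p^i$ be the pattern obtained by replacing all occurrences of that null with $c_{p,i}$.

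Let $d$ be the largest number of variables in a rule of $\Sigma$. Let $T_0$ be the set of objects and integers in the stems of $\mathcal P$ and $\alpha$, and put

$$T_{j+1}=T_j\cup\{c_{p,i}\mid p\text{ is a pattern over }T_j\text{ with a null at position }i\},\qquad T=T_d .$$

An assignment $g$ of nulls and elements of $T$ to the stem variables of a rule is *admissible* if

- it maps all variables of side stems into $T$, and
- it maps each existential variable to a null that is the image of no other variable.

**Definition 3.** The program $\Pi$ has one unary predicate for each pattern over $T$. For each name $c_{p,i}\in T$ it contains the *naming rule*

$$p\langle m\rangle\to p^i\langle m\rangle .$$

For each rule (1) of $\mathcal P$, including the facts, and each admissible $g$, it contains the *instance*

$$[gB_1]\langle m_1\rangle,\dots,[gB_k]\langle m_k\rangle,\ gG\ \to\ [gH]\langle gf\rangle .$$

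We write $\Pi\vdash p\langle n\rangle$ if $p\langle n\rangle$ is obtained in finitely many steps, each of which applies a rule of $\Pi$ or lowers a value.

**Example 1.** Consider the fact $A\langle0\rangle$ and the rules

$$A\langle m\rangle\to\exists z\,R(z)\langle m\rangle,\qquad R(x)\langle m\rangle\to Q(x)\langle m+1\rangle,$$
$$R(x)\langle m\rangle,\ Q(x)\langle m'\rangle\to A\langle m+m'\rangle .$$

The last rule joins on a harmful variable. The program $\Pi$ derives $[R(\nu)]\langle0\rangle$ and gives the null a name $c$. It then derives $R(c)\langle0\rangle$, $Q(c)\langle1\rangle$ and $A\langle1\rangle$. Reusing $c$, it goes on to $A\langle3\rangle$, $A\langle7\rangle$ and so on. A model need not contain one element with all the resulting values. It does contain an element that is good enough for any given finite derivation.

**Lemma 2.** *Let $\mathcal P=D\cup\Sigma$ be warded and normal, and let $\alpha=B\langle n\rangle$. Then $\mathcal P\models\alpha$ if and only if $\Pi\vdash[B]\langle n\rangle$. For fixed $\Sigma$, the program $\Pi$ is computable in polynomial time.*

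## 5 Reasoning Algorithm

Every rule of $\Pi$ has the form

$$p_1\langle m_1\rangle,\dots,p_k\langle m_k\rangle,\ G\ \to\ p\langle f\rangle, \tag{2}$$

with $f$ and $G$ as in (1) and no variables other than the $m_i$. Put $\mu(p)=\sup\{n\mid\Pi\vdash p\langle n\rangle\}$, where $\sup\emptyset=-\infty$. Then $\Pi\vdash p\langle n\rangle$ exactly when $n\le\mu(p)$, so it remains to compute $\mu$.

A *valuation* $v$ maps predicates to $\mathbb Z\cup\{-\infty,\infty\}$. Rule (2) is *enabled* at $v$ if $G$ holds for some integers $m_i\le v(p_i)$. To test this, check that no $v(p_i)$ is $-\infty$ and evaluate $G$ at $m_i=v(p_i)$, with $0\cdot\infty=0$. For an enabled rule, $f(v)$ denotes the value of $f$ at the same point. We call $v$ *closed* if $v(p)\ge f(v)$ for every rule (2) enabled at $v$.

Algorithm 1 freezes the set of enabled rules and applies them for $N+1$ rounds, where $N$ is the number of predicates. A value that still grows in the last round is set to $\infty$.

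```
Algorithm 1: Computing μ
Input: a program Π of rules (2), with N predicates

1  v(p) := −∞ for all p
2  repeat
3      E := the rules enabled at v;  v_0 := v
4      for t = 1, …, N+1 and each p:
           v_t(p) := the maximum of v_{t−1}(p) and of f(v_{t−1})
                     for all rules in E with head p⟨f⟩
5      v := v_{N+1}
6      v(p) := ∞ for each p with v_{N+1}(p) > v_N(p)
7  until v is closed
8  return v
```

**Lemma 3.** *On every finite set $\Pi$ of rules (2), Algorithm 1 returns $\mu$ in time polynomial in the binary size of $\Pi$.*

The three lemmas give the theorem of Berent et al.

**Theorem 1.** *Fact entailment for Warded Bound Datalog$_\mathbb{Z}$, that is, for warded, type-consistent rules with one head atom as in Section 2, is P-complete in data complexity. It is in P for every fixed $\Sigma$ and P-hard for some fixed $\Sigma$.*

**A Negative Result.** Our choice of a best witness relies on each null being created with one value. If a null is created with two values, there may be no witness that is best for both. The following proposition, which Theorem 1 does not use, shows that this obstacle is real.

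**Proposition 1.** *If a head may contain two bound atoms, then fact entailment is NP-hard for some fixed warded, type-consistent rule set.*

## 6 Conclusion and Future Work

For warded, type-consistent rules with one head atom, tractability follows from two independent arguments. Names of bounded depth remove the nulls, and Bellman–Ford iteration handles the integers. We have not optimized the running time: the degree of our polynomial can be exponential in the size of the rules. It would be interesting to see whether creating names only on demand gives a practical procedure.

## References

[Arenas et al., 2014] M. Arenas, G. Gottlob, A. Pieris. Expressive languages for querying the semantic web. *PODS*, 2014.

[Bellomarini et al., 2018] L. Bellomarini, E. Sallinger, G. Gottlob. The Vadalog system: Datalog-based reasoning for knowledge graphs. *Proc. VLDB Endow.* 11(9), 2018. arXiv:1807.08709.

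[Berent et al., 2022] L. Berent, M. Nissl, E. Sallinger. Complexity of arithmetic in Warded Datalog±. arXiv:2202.05086, 2022.

[Berger et al., 2019] G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019. arXiv:1809.05951.

[Calì and Martinenghi, 2010] A. Calì, D. Martinenghi. Querying incomplete data over extended ER schemata. arXiv:1003.3139, 2010.

[Cook, 1974] S. A. Cook. An observation on time-storage trade off. *J. Comput. Syst. Sci.* 9(3), 1974.

[Garey and Johnson, 1979] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Gawlitza and Seidl, 2007] T. Gawlitza, H. Seidl. Precise fixpoint computation through strategy iteration. *ESOP*, 2007.

[Gawlitza et al., 2009] T. Gawlitza, J. Leroux, J. Reineke, H. Seidl, G. Sutre, R. Wilhelm. Polynomial precise interval analysis revisited. *Efficient Algorithms*, LNCS 5760, 2009.

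[Gottlob and Pieris, 2015] G. Gottlob, A. Pieris. Beyond SPARQL under OWL 2 QL entailment regime: Rules to the rescue. *IJCAI*, 2015.

[Gottlob et al., 2015] G. Gottlob, M. Manna, A. Pieris. Polynomial rewritings for linear existential rules. *IJCAI*, 2015.

[Henkin, 1949] L. Henkin. The completeness of the first-order functional calculus. *J. Symb. Log.* 14(3), 1949.

[Kaminski et al., 2017] M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. *IJCAI*, 2017. arXiv:1705.06927.

[Kaminski et al., 2022] M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 2022. doi:10.1145/3495009.

[Lenstra, 1983] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8(4), 1983.

[Leroux and Sutre, 2007] J. Leroux, G. Sutre. Accelerated data-flow analysis. *SAS*, 2007. arXiv:0812.2011.

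## A Proofs for Section 4

**Proof of Lemma 1.** We make three changes. None of them affects object variables, so wardedness is preserved.

First, give each bound body atom its own variable. If its argument is an integer or an exact variable $e$, use a fresh variable $m$ and add $e\le m$ for a max atom or $m\le e$ for a min atom. If a non-exact variable is shared by several bound atoms, then by type-consistency it occurs nowhere else. Rename its occurrences apart, and add $m\le m'$ for each of its min occurrences $m$ and max occurrences $m'$. By the closure of interpretations, the new rule is equivalent to the old one. It is also type-consistent.

Second, write $A(\mathbf t,\max(s))$ as $A_{\max}(\mathbf t)\langle s\rangle$ and $A(\mathbf t,\min(s))$ as $A_{\min}(\mathbf t)\langle -s\rangle$. Substitute $-m$ for each min variable $m$. Write comparisons as $s_2-s_1\ge0$ or $s_2-s_1-1\ge0$. By Definition 1, all non-exact variables now have non-negative coefficients.

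Third, replace an object or exact atom $B$ by $B\langle0\rangle$ in heads, in facts and in $\alpha$. In bodies, replace it by $B\langle m\rangle$ with $m$ fresh. An old model gives a new one if we replace $B$ by all $B\langle n\rangle$ with $n\le0$. A new model gives an old one if we keep those $B$ for which $B\langle0\rangle$ holds. Both translations preserve the truth value of $\alpha$. ∎

**Proof of Lemma 2.**

*Size.* With $a$ predicates of arity at most $r$, there are at most $a(|T_j|+r)^r$ patterns over $T_j$, and each contributes at most $r$ names. Since $a$, $r$ and $d$ are fixed, there are polynomially many names and patterns, each of bounded nesting depth. Up to renaming nulls, a rule has at most $(|T|+d)^d$ admissible assignments. The constant terms of an instance are fixed expressions in integers of the input. Hence $\Pi$ can be listed in polynomial time.

*Soundness.* Fix a derivation of $[B]\langle n\rangle$ in $\Pi$, and let $K$ be the largest value of an atom in it. Let $I$ be a model of $\mathcal P$. We interpret $T$ in $I$ level by level, starting with the identity on $T_0$. Once the constants of a pattern $p$ are interpreted, say that $p\langle m\rangle$ *holds* if some assignment to its nulls, not necessarily injective, turns it into an atom of $I$.

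Consider $c_{p,i}\in T_{j+1}\setminus T_j$. The constants of $p$ are already interpreted. If $p\langle m\rangle$ holds for no $m\le K$, interpret $c_{p,i}$ arbitrarily. Otherwise take the largest $m\le K$ for which it holds, choose a witnessing assignment, and interpret $c_{p,i}$ as the element at position $i$. By downward closure,

$$p\langle m\rangle\text{ holds}\ \Longrightarrow\ p^i\langle m\rangle\text{ holds}\qquad\text{for all }m\le K. \tag{3}$$

By induction, every atom of the derivation holds. Lowering a value is sound by downward closure, and a naming step is sound by (3). In an instance, only the ward can contain nulls among the premises. An assignment witnessing that premise therefore gives a match of the entire body of the original rule in $I$. If there is no ward, the premises are already such a match. Since $I$ is a model, it has witnesses for the existential variables. The images of these variables under $g$ are distinct nulls that do not occur in the body, so the assignment extends to them and the conclusion holds.

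The stem $B$ contains neither nulls nor names. Hence $\alpha\in I$.

*Completeness.* Build a chase of $\mathcal P$, starting from the empty set. A step takes a rule (1) and an assignment $h$ satisfying its body. It extends $h$ to $\mathbf z$ by distinct fresh nulls and adds $(hH)\langle m\rangle$ for all $m\le hf$. There are countably many possible applications, and we schedule them so that each is eventually made. The union is a model of $\mathcal P$, so it contains $\alpha$ if $\mathcal P\models\alpha$. By induction on the steps, nulls occur only at affected positions, and all other stem arguments lie in $T_0$. Thus $h$ always maps harmless stem variables into $T_0$.

Let $S=\{\nu_1,\dots,\nu_s\}$ be a set of at most $d$ nulls of the chase, listed in order of creation with ties broken in a fixed way. Let $C_l$ be the stem with which $\nu_l$ was created, and let $i_l$ be the first position of $\nu_l$ in $C_l$. We name these nulls in order. Let $\eta_0$ be the identity, and let $\eta_l$ agree with $\eta_{l-1}$ except that

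$$\eta_l(\nu_l)=c_{p_l,i_l},\qquad\text{where }p_l=[\eta_{l-1}C_l].$$

Inductively, $p_l$ is a pattern over $T_{l-1}$, so this name lies in $T_l\subseteq T$. Its naming rule is

$$[\eta_{l-1}C_l]\langle m\rangle\to[\eta_lC_l]\langle m\rangle. \tag{4}$$

Write $\eta_S$ for $\eta_s$. Completeness follows from the case $S=\emptyset$ of the next claim.

**Claim.** *For every atom $C\langle m\rangle$ of the chase and every set $S$ of at most $d$ of the chase's nulls, $\Pi\vdash[\eta_SC]\langle m\rangle$.*

We use induction on the chase steps, for all $S$ simultaneously. Consider a step that applies rule (1) with assignment $h$, and fix $S$. Let $\nu_1,\dots,\nu_j$ be the nulls of $S$ created before this step, and let $\nu_{j+1},\dots,\nu_{j'}$ be those created by it. Let $S'$ be the set of nulls in the $h$-images of the side stems, so that $|S'|\le d$. Define

$$g(x)=\begin{cases}\eta_{S'}(h(x))&\text{if }x\text{ occurs in a side stem},\\ \eta_j(h(x))&\text{otherwise.}\end{cases}$$

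This assignment maps side variables into $T$ and leaves the fresh nulls $h(\mathbf z)$ unchanged, so it is admissible. By (W), $h$ maps a side variable that also occurs in the ward or the head into $T_0$, where the two cases agree. Hence:

- $gB_i=\eta_{S'}hB_i$ for each side stem $B_i$;
- $gB_i=\eta_jhB_i=\eta_ShB_i$ for the ward $B_i$, since its nulls were created before this step;
- $gH=\eta_jhH$, and $g$ agrees with $h$ on exact variables.

Apply the induction hypothesis with $S'$ to the side stems and with $S$ to the ward. This derives every premise $[gB_i]\langle hm_i\rangle$ of the instance given by $g$. Its guard holds at these values, so $\Pi\vdash[\eta_jhH]\langle hf\rangle$.

For $j<l\le j'$ we have $C_l=hH$. The rules (4) therefore give $\Pi\vdash[\eta_{j'}hH]\langle hf\rangle$. The later nulls of $S$ do not occur in $hH$, so $\eta_{j'}hH=\eta_ShH$. Lowering the value proves the claim for all atoms added in this step. ∎

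## B Proofs for Section 5

**Proof of Lemma 3.**

*The valuation $\mu$ is the least closed valuation.* If $v$ is closed, induction on derivations shows that $\Pi\vdash p\langle n\rangle$ implies $n\le v(p)$. Hence $\mu\le v$. To see that $\mu$ is closed, let rule (2) be enabled at $\mu$ and put $m_i=\min(\mu(p_i),L)$ for an integer $L$. The premises are derivable at these values, and $G$ holds for all large $L$. Thus $\mu(p)\ge f(m_1,\dots,m_k)$ for all large $L$, and letting $L\to\infty$ gives $\mu(p)\ge f(\mu)$.

*The algorithm maintains $v\le\mu$.* Suppose this holds at the start of a pass of the outer loop. The rules of $E$ are then enabled at $\mu$, so line 4 gives $v_t\le\mu$ for every $t$. For line 6, we must show that a predicate $q_{N+1}$ that grows in round $N+1$ has $\mu(q_{N+1})=\infty$. Suppose instead that $\mu(q_{N+1})$ is finite.

We construct $q_N,\dots,q_1$ such that $q_t$ grows in round $t$, and such that the gaps

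$$\delta_t=\mu(q_t)-v_t(q_t)$$

are finite and satisfy $\delta_t\le\delta_{t+1}$. Given $q_{t+1}$ with $t\ge1$, take a rule of $E$ with head $q_{t+1}\langle f\rangle$ that produced its new value. Then

$$f(v_t)=v_{t+1}(q_{t+1})>v_t(q_{t+1})\ge f(v_{t-1}).$$

So some body predicate $q_t$ with a non-zero coefficient in $f$ grew in round $t$. Since $f(\mu)\le\mu(q_{t+1})<\infty$, both $v_t$ and $\mu$ are finite on all body predicates with non-zero coefficients. These coefficients are at least $1$ and $v_t\le\mu$, so

$$\delta_{t+1}\ \ge\ f(\mu)-f(v_t)\ \ge\ \mu(q_t)-v_t(q_t)\ =\ \delta_t .$$

There are only $N$ predicates, so $q_s=q_t$ for some $s<t$. This predicate grew in round $t$, which gives $\delta_t<\delta_s$, a contradiction.

The returned valuation is closed and at most $\mu$, so it equals $\mu$.

*Running time.* Let $\Pi$ have $M$ rules. Values only grow, so enabled rules stay enabled. If line 6 applies to a predicate, its value was below $\infty$ at the start of the pass and is $\infty$ from then on. If line 6 applies to no predicate, then $v=v_{N+1}=v_N$ satisfies all rules of $E$. In that case either $v$ is closed or a rule outside $E$ has become enabled. Hence there are at most $N+M+1$ passes, each with $N+1$ rounds.

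Let $\Gamma\ge2$ bound $|c_0|+\sum_{i\ge1}c_i$ for all head terms. If all finite values have absolute value at most $b\ge1$, then after one round they have absolute value at most $\Gamma b$. So all finite values have $O((N+M+1)(N+1)\log\Gamma)$ bits. ∎

**Proof of Theorem 1.** Normalize by Lemma 1, so that $\alpha=B\langle n\rangle$. Construct $\Pi$, compute $\mu$, and accept if $n\le\mu([B])$. By Lemmas 2 and 3, this is correct and takes polynomial time for fixed $\Sigma$.

For hardness we use path system accessibility, which is P-complete under logspace reductions [Cook, 1974]. Given a set $A$, a ternary relation $R$ and an element $t$, it asks whether $t$ belongs to the closure of $A$ under

$$A(x),\ A(y),\ R(x,y,z)\to A(z).$$

This is fact entailment for a fixed rule without existential variables or arithmetic. Such a rule is warded and type-consistent. ∎

**Proof of Proposition 1.** We reduce from the NP-complete knapsack problem [Garey and Johnson, 1979]. Given weights $a_1,\dots,a_n$, profits $b_1,\dots,b_n$ and bounds $U,V$, it asks for a set $X$ of indices with total weight $a(X)\le U$ and total profit $b(X)\ge V$.

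The database contains $A(c,o_0,\min(-U))$ and $B(c,o_0,\max(-V))$. For $1\le i\le n$ it also contains $\mathit{Next}(o_{i-1},o_i)$, $\mathit{Wt}(o_i,\min(a_i))$ and $\mathit{Pr}(o_i,\max(b_i))$. Abbreviate $A(x,y,\min(u)),B(x,y,\max(v))$ by $\beta$. The rules are

$$\begin{aligned}
&\beta,\ \mathit{Next}(y,y')\to\exists z\ A(z,y',\min(u)),\ B(z,y',\max(v)),\\
&\beta,\ \mathit{Next}(y,y'),\ \mathit{Wt}(y',\min(u')),\ \mathit{Pr}(y',\max(v'))\\
&\qquad\to\exists z\ A(z,y',\min(u+u')),\ B(z,y',\max(v+v')),\\
&\beta,\ u\le0,\ 0\le v\to\mathit{Goal}.
\end{aligned}$$

They are type-consistent. They are warded because the only harmful variable, $x$, occurs in no head.

For each $X$, the first two rules force every model to contain an element whose $A$- and $B$-atoms at $o_n$ hold with values $a(X)-U$ and $b(X)-V$. A knapsack solution therefore forces $\mathit{Goal}$.

Conversely, take one element for each pair $(i,X)$ with $X\subseteq\{1,\dots,i\}$, using $c$ for $(0,\emptyset)$. Give it the values $a(X)-U$ and $b(X)-V$ at $o_i$, add the database, and close under min and max. This interpretation satisfies the first two rules. If there is no solution, the third rule never applies, so we have a model without $\mathit{Goal}$. ∎

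## C Remarks on the Syntax

**Heads.** Berent et al. define rules with one head atom, but they recall wardedness for dependencies with conjunctive heads. A conjunction of object atoms causes no difficulty. Derive one auxiliary atom that holds all head variables, and project it to each conjunct. This preserves wardedness and entailment, so Theorem 1 covers all of Warded Datalog±.

**Terms in Body Atoms.** Type-consistency presupposes that standard body atoms contain no compound terms. Otherwise its condition on comparisons would be void: given the fact $Z(\max(0))$, any comparison $s_1\le s_2$ could be written as the body atom $Z(\max(s_1-s_2))$.

**Unique Occurrences.** The last clause of Definition 4 of Berent et al., on the right-hand sides of comparisons, does not repeat the word "unique". We have read it as present, in line with the conventions of Kaminski et al. Theorem 1 also holds without it. A non-exact variable $w$ that occurs neither in the head nor on a left-hand side could then be compared while being shared by several bound atoms. Give each of these atoms a fresh variable $m$, add $w\le m$ for a max atom or $m\le w$ for a min atom, and quantify $w$ existentially inside the guard.

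After the sign change in Lemma 1, the guard is still preserved when the $m_i$ are raised. Whether a rule is enabled is now the feasibility of an integer linear system in a fixed number of variables, which is decidable in polynomial time [Lenstra, 1983]. Our proofs use no other property of guards.
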